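# The Optimal Radius of Attraction of the Heavy-ball Method and Inertial Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of the neighborhood in which a local minimizer traps an inertial method is determined. Suppose the objective has a Kurdyka–Łojasiewicz desingularizing function proportional to $s^\theta$, $0<\theta\le\frac12$, and the method starts at rest, with standard constant parameters, at distance $u$ from the minimizer. The usual argument confines the iterates to a ball of radius $O(u^{2\theta})$. We show that this is optimal for the Heavy-ball method on functions with Lipschitz gradient. At a fixed minimizer of a $\mathcal C^{m-1,1}$ function, the optimal exponent is $\min(1,m\theta)$. For inertial averaged and alternating projections near a common point of prox-regular sets, it is $\min(1,4\theta)$. If the constants must be uniform over the problem class, no efficient algorithm beats the exponent $4\theta<1$. For prox-regular sets, this would take a number of projections exponential in the dimension. For polynomials with $\theta=1/(4p)$, $p=2,3,\ldots$, it is NP-hard.

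**Keywords:** Heavy-ball method, iPiano, Kurdyka–Łojasiewicz inequality, prox-regularity, lower bounds

## 1 Introduction

A local convergence theorem in non-convex optimization typically involves two radii. For every $r>0$, there is some $u>0$ such that a sequence starting within distance $u$ of a minimizer stays within distance $r$ and converges. When minimizers are not isolated, the relation between the radii decides whether the limit is a solution near the starting point or a much more distant one.

Consider, for example, a point that slightly violates several non-convex constraints. Projection methods are a natural way to repair it. We would like the correction to be comparable to the distance $u$ from the feasible set. A bound of order $u^{1/10}$ proves attraction, but says little about the quality of the repair.

Ochs [16] proved local attraction for the Heavy-ball method [19] and for iPiano [17] under the Kurdyka–Łojasiewicz (KL) property. He deduced local convergence of inertial averaged and alternating projections onto prox-regular sets, and noted that the radius of attraction is difficult to quantify. His argument, like those for single-step methods [1, 6, 20], bounds the length of the sequence by the desingularizing function evaluated at the initial objective gap. With KL exponent $\theta$ and a gap of order $u^2$, it gives $r=O(u^{2\theta})$.

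Linear bounds $r=O(u)$ are known under stronger hypotheses. For gradient descent, they follow from convexity or from $\theta=\frac12$; see [9]. For projection methods, they follow from transversality or non-tangential intersection [11, 4]. Convergence at tangential intersections is proved in [15]. Along a single gradient trajectory of an analytic function, the remaining length is asymptotic to the distance from the limit [10]. The lower bounds that we know concern other quantities, such as the cost of reducing the objective under KL-type conditions [12] or the distance between two runs of an accelerated method [5].

**Contribution.** We determine the best exponent $\gamma$ in the estimate
$$\sup_k|x^k-z|\le C\,|x^0-z|^\gamma$$
near a minimizer $z$, for $0<\theta\le\frac12$, constant parameters, and a start at rest. The estimate is called *uniform* if its constants depend only on the parameters and on the smoothness (or prox-regularity) and KL data. In particular, they do not depend on the dimension.

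| Method and problem | fixed minimizer | uniform |
|---|---|---|
| Heavy-ball, Lipschitz gradient | $2\theta$ | $2\theta$ |
| Heavy-ball, $f\in\mathcal C^{m-1,1}$, integer $m\ge2$ | $\min(1,m\theta)$ | $\min(1,m\theta,4\theta)$ |
| Inertial projections, intersecting prox-regular sets | $\min(1,4\theta)$ | $\min(1,4\theta)$ |

The upper bound in the first row is the known one. To our knowledge, the improvements in the other rows and the following lower bounds are new.

- *The exponents are sharp.* For the uniform exponent $4\theta<1$ with $m>4$, we prove this when $1/(4\theta)$ is an integer. All other entries are sharp for every $\theta$. Thus the estimate behind [16] cannot be improved under its own hypotheses, whereas for projections onto prox-regular sets its exponent doubles, up to the trivial limit $1$.
- *Other oracle algorithms do not help.* For $m\le4$, and for prox-regular sets, improving a uniform exponent that is below $1$ requires exponentially many queries, even with randomization.
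- *Access to a formula does not help either.* For polynomials of degree $4p$ with $\theta=1/(4p)$, $p\ge2$, achieving any uniform exponent above $4\theta$ is NP-hard. The same holds for intersecting an algebraic manifold with a linear subspace.

**Outline.** Section 2 fixes the problems and the algorithm. Section 3 proves an abstract attraction estimate, which is applied to the Heavy-ball method and to inertial projections in Section 4. The lower bounds are constructed in Section 5.

## 2 Preliminaries

We work in $\mathbb R^N$ with the Euclidean norm $|\cdot|$ and closed balls $B_r(z)$. Higher derivatives are measured in the operator norm, and $t_+:=\max(t,0)$. For a closed set $S$, we write $\delta_S$ for the indicator function, $\operatorname{proj}_S$ for the projection, and $N_S=\partial\delta_S$ for the limiting normal cone [21]. If $y\in\operatorname{proj}_S(x)$, then $x-y\in N_S(y)$.

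**Definition 1 (KL exponent).** A function $h$ that is continuous on its domain has *KL exponent* $\theta$ at a local minimizer $z$ if, for some $c>0$ and all $x\in\operatorname{dom}h$ near $z$,
$$\operatorname{dist}(0,\partial h(x))\ge c\,(h(x)-h(z))^{1-\theta}. \tag{1}$$

This is the convention of [16]; many authors call $1-\theta$ the exponent. Throughout, $\theta\in\,]0,\frac12]$ and $c\in\,]0,1]$.

**Definition 2 (prox-regular set, [18, 21]).** A closed set $S$ is *prox-regular* at $z\in S$ with radius $R>0$ if
$$\langle v,y'-y\rangle\le\frac{|v|}{2R}\,|y'-y|^2\qquad\text{for all }y,y'\in S\cap B_R(z),\ v\in N_S(y). \tag{2}$$

We minimize $h=f+\delta_{S_0}$ in one of two settings. In both, $Z:=\{x:h(x)=0\}$ denotes the solution set.

**Assumption 3 (smooth problem of order $m\ge2$).** We have $S_0=\mathbb R^N$. On $B_1(z)$, we have $f\ge f(z)=0$, and $Df,\ldots,D^{m-1}f$ exist and are $1$-Lipschitz. Inequality (1) holds on $B_{1/4}(z)$.

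**Assumption 4 (feasibility problem).** The closed sets $S_0,\ldots,S_M$ contain $z$ and are prox-regular at $z$ with radius $1$. We have $f=\frac1{2M}\sum_{i=1}^M\operatorname{dist}(\cdot,S_i)^2$, and (1) holds on $B_{1/4}(z)\cap S_0$.

The algorithm is iPiano, started at rest:
$$x^{-1}=x^0\in S_0,\qquad x^{k+1}\in\operatorname{proj}_{S_0}\big(x^k-\alpha\nabla f(x^k)+\beta(x^k-x^{k-1})\big). \tag{3}$$
The parameters always satisfy $0\le\beta<1$ and $0<\alpha<2(1-\beta)$. Under Assumption 3, this is the *Heavy-ball method*. Under Assumption 4, it is the *inertial averaged projection method* if $S_0=\mathbb R^N$, and the *inertial alternating projection method* if $M=1$ [16, Propositions 20 and 21]. Our parameter range contains the ranges used there for these problems.

*Remark 1.* The radii and Lipschitz constants above are normalizations. Let $f\in\mathcal C^{m-1,1}$ have an $L$-Lipschitz gradient and KL exponent $\theta$ at the local minimizer $0$. For small $R$, the function $(f(Rx)-f(0))/(LR^2)$ satisfies Assumption 3, and the step size $\alpha$ becomes $\alpha L$. Prox-regular sets are normalized by a dilation.

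## 3 Abstract Attraction Result for KL Functions

The idea is to postpone the KL argument. A Fejér-type estimate keeps the sequence within distance $O(u)$ of $z$ until its energy has fallen from $u^2$ to $u^\mu$. The KL inequality is applied only to the energy that remains.

Let $(x^k)_{k\ge-1}$ be a sequence with $x^{-1}=x^0$, and let $(E_k)_{k\ge0}$ be real numbers. Set
$$d^k:=x^k-x^{k-1},\qquad s_k:=|d^k|+|d^{k+1}|,\qquad r_k:=|x^k-z|.$$
Fix $a,b,\nu,\rho>0$ and $\mu\ge2$. We require the following for every $k\ge0$ such that $x^0,\ldots,x^k\in B_\rho(z)$:

- **(A1)** $\;0\le E_{k+1}\le E_k-as_k^2$.
- **(A2)** $\;cE_{k+1}^{1-\theta}\le bs_k$.
- **(A3)** $\;\langle d^{k+1}-\beta d^k,\,x^k-z\rangle\le-aE_k+b\,\big(r_k^\mu+s_k^2+r_k^{1+\nu}s_k\big)$.

Condition (A1) is sufficient decrease, and (A2) combines the relative error condition with the KL inequality. Condition (A3) is the additional ingredient.

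**Theorem 5 (abstract attraction).** *There are $C,u_0>0$, depending only on $a,b,\beta,\theta,\mu,\nu,\rho$, with the following property. Suppose that (A1)–(A3) hold, and that $u>0$ satisfies $r_0\le u$, $0\le E_0\le u^2$ and $u+u^{\mu\theta}/c\le u_0$. Then the sequence stays in $B_\rho(z)$, has finite length, and $E_k\to0$. Its limit $\bar x$ and its iterates satisfy*
$$\sup_k|x^k-z|\le C\Big(u+\frac{u^{\mu\theta}}c\Big),\qquad |x^k-\bar x|\le\frac{C}{c^2k^{\theta/2}}\quad(k\ge1). \tag{4}$$

*Proof.* **Step 1: before the energy is small.** Define $R>0$ and $E_*$ by
$$R^2:=\Big(2+\frac{2(2b+1)}{a(1-\beta)}\Big)u^2,\qquad E_*:=\frac{2b}aR^\mu.$$
Choose $u_0\le1$ so small that $u\le u_0$ implies $R\le\rho$, $E_*\le1$ and
$$\frac{b^2}{a^2}R^{2\nu}\Big(1+\log\frac1{E_*}\Big)\le\frac{1-\beta}2.$$
Let $K\le\infty$ be the first index with $E_K\le E_*$. We show by induction that $r_k\le R$ for all $k\le K$.

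Let $k<K$ and $r_0,\ldots,r_k\le R$. For $j\le k$, we have $br_j^\mu\le\frac a2E_j$. Young's inequality and (A1) give
$$bR^{1+\nu}s_j\le\frac a2E_j+\frac{b^2}{2a^2}R^{2+2\nu}\,\frac{E_j-E_{j+1}}{E_j}.$$
We combine these bounds and (A3) with an identity familiar from the convex theory [2]:
$$\begin{aligned}
r_{j+1}^2-r_j^2-\beta(r_j^2-r_{j-1}^2)&=2\langle d^{j+1}-\beta d^j,x^j-z\rangle+|d^{j+1}|^2+\beta|d^j|^2\\
&\le(2b+1)s_j^2+\frac{b^2}{a^2}R^{2+2\nu}\,\frac{E_j-E_{j+1}}{E_j}.
\end{aligned}$$
By (A1), $\sum_{j\le k}s_j^2\le u^2/a$. Moreover,
$$\sum_{j\le k}\frac{E_j-E_{j+1}}{E_j}\le1+\log\frac{E_0}{E_k}\le1+\log\frac1{E_*}.$$
Summing over $j=0,\ldots,k$ therefore yields
$$r_{k+1}^2-\beta r_k^2\le(1-\beta)u^2+\frac{2b+1}a\,u^2+\frac{1-\beta}2R^2=(1-\beta)R^2.$$
Hence $r_{k+1}\le R$.

**Step 2: the remaining length.** Whenever $x^0,\ldots,x^k\in B_\rho(z)$, we have
$$s_k\le\frac{C'}c\,\big(E_k^\theta-E_{k+1}^\theta\big) \tag{5}$$
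with $C'=C'(a,b,\theta)$. Indeed, if $E_{k+1}\le E_k/2$, then $E_k\le1$ and (A1) give
$$\sqrt a\,s_k\le E_k^\theta\le\frac{E_k^\theta-E_{k+1}^\theta}{1-2^{-\theta}}.$$
Otherwise, concavity, (A1) and (A2) give
$$E_k^\theta-E_{k+1}^\theta\ge\theta aE_k^{\theta-1}s_k^2\ge\frac{\theta a}2E_{k+1}^{\theta-1}s_k^2\ge\frac{\theta ac}{2b}\,s_k.$$

For $k\ge K$, summing (5) shows that $r_{k+1}\le R+C'E_*^\theta/c$ as long as the preceding iterates lie in $B_\rho(z)$. For small $u_0$, this bound is at most $\rho$. By induction, it holds for all $k$, which proves the first estimate in (4).

Now (5) holds for all $k$. It gives finite length and $|x^k-\bar x|\le C'E_k^\theta/c$. Finally, (A1) and (A2) imply $kc^2E_k^2\le b^2\sum_{j<k}s_j^2\le b^2/a$. This proves the remaining claims. ∎

*Remark 2.* Step 1 does not use (A2). Without any KL property, the Cauchy–Schwarz inequality still gives $r_k\le R+\sqrt{kE_*/a}$ up to the first exit from $B_\rho(z)$. For small $u$, an exit therefore takes at least a constant times $u^{-\mu}$ iterations.

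## 4 Attraction for the Heavy-ball Method and Inertial Projections

We first verify (A1) and (A2). The arguments are those of [11, 16, 17]. We repeat them because the constants must be uniform.

**Lemma 6.** *Under Assumption 4, the projections onto the $S_i$ are single-valued on $B_{1/2}(z)$. In the interior of this ball, $\nabla f(x)=x-\frac1M\sum_{i=1}^M\operatorname{proj}_{S_i}(x)$ is $1$-Lipschitz, $|\nabla f|^2\le2f$, and*
$$\langle\nabla f(x),x-z\rangle\ge f(x)-2|x-z|^4. \tag{6}$$

*Proof.* By averaging, it suffices to treat $M=1$. Let $y,y'$ be projections of $x,x'\in B_{1/2}(z)$, and set $v=x-y$, $v'=x'-y'$. Then $y,y'\in B_1(z)$ and $|v|,|v'|\le\frac12$. Two copies of (2) give $2\langle v-v',y-y'\rangle\ge-|y-y'|^2$, that is, $|v-v'|\le|x-x'|$. In particular, the projection is unique.

The inequality $f(x')\le\frac12|x'-y|^2=f(x)+\langle v,x'-x\rangle+\frac12|x'-x|^2$, together with its counterpart for $x$ and $x'$ exchanged, shows that $\nabla f(x)=v$. Finally, let $r=|x-z|$. Since $|y-z|\le2r$, inequality (2) gives
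$$\langle v,x-z\rangle=|v|^2-\langle v,z-y\rangle\ge|v|^2-2|v|r^2\ge\tfrac12|v|^2-2r^4.\qquad∎$$

**Lemma 7.** *Let Assumption 3 or 4 hold, and set*
$$\omega:=1-\beta-\frac\alpha2,\qquad\rho:=\frac\omega{50},\qquad\kappa:=\frac{2\beta+\omega}{4\alpha},\qquad E_k:=f(x^k)+\kappa|d^k|^2.$$
*Then the iterates of (3) satisfy (A1) and (A2) with constants depending only on $\alpha,\beta,\theta$. If $x^0,\ldots,x^k\in B_\rho(z)$, then also $E_0\le r_0^2$, $s_k\le1$ and $x^{k+1}\in B_{1/5}(z)$.*

*Proof.* Since $\nabla f(z)=0$, we have $E_0\le r_0^2/2$, and the point projected in (3) lies in $B_{5\rho}(z)$. Hence $x^{k+1}\in B_{10\rho}(z)$ and $s_k\le13\rho$. Furthermore,
$$v^{k+1}:=\beta d^k-d^{k+1}-\alpha\nabla f(x^k)\in N_{S_0}(x^{k+1}),\qquad|v^{k+1}|\le5\rho. \tag{7}$$
By (2), $-\langle v^{k+1},d^{k+1}\rangle\le\frac\omega2|d^{k+1}|^2$. The descent lemma now yields
$$\alpha\big(f(x^{k+1})-f(x^k)\big)\le\frac\beta2|d^k|^2-\frac{\beta+\omega}2|d^{k+1}|^2.$$
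Thus $\alpha(E_{k+1}-E_k)\le-\frac\omega4(|d^k|^2+|d^{k+1}|^2)\le-\frac\omega8s_k^2$, which is (A1).

The vector $\nabla f(x^{k+1})+v^{k+1}/\alpha$ belongs to $\partial h(x^{k+1})$ and has norm at most $(1+1/\alpha)s_k$. By (1) and $s_k\le1$,
$$cE_{k+1}^{1-\theta}\le cf(x^{k+1})^{1-\theta}+\kappa^{1-\theta}s_k\le\big(1+1/\alpha+\kappa^{1-\theta}\big)s_k.\qquad∎$$

### 4.1 The Heavy-ball Method

Condition (A3) holds because a smooth function is almost star-convex around a minimizer. Part (ii) below adapts the comparison of radial and tangential derivatives along analytic curves that is used in [10]. We need two facts from [7]:

- If $0$ is in the closure of a semi-algebraic set $W$, there is a curve $x(t)$, analytic at $0$, with $x(0)=0$ and $x(t)\in W$ for small $t>0$.
- A semi-algebraic function of $r>0$ that tends to $0$ as $r\downarrow0$ is smaller than $r^\nu$ for some $\nu>0$ and all small $r$.

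**Lemma 8 (approximate star-convexity).** *Let Assumption 3 hold with $z=0$.*

*(i) For all $x\in B_{1/2}(0)$, we have $\langle\nabla f(x),x\rangle\ge f(x)-2|x|^{\min(m,4)}$.*

*(ii) There is $\nu>0$ such that, for all $x$ in some neighborhood of $0$,*
$$\langle\nabla f(x),x\rangle\ge f(x)-2(m+1)|x|^m-|x|^{1+\nu}|\nabla f(x)|.$$

*Proof.* (i) Let $\mu=\min(m,4)$ and $\psi(t)=f(te)$ with $|e|=1$. The Taylor polynomial of $\psi$ of degree $\mu-1$ is a linear combination of $t^2$ and $t^3$. The linear expression $t\psi'(t)-\psi(t)-\frac14\psi(2t)$ vanishes on both monomials. Taylor's formula therefore bounds its absolute value by
$$\frac{\mu+1+2^{\mu-2}}{\mu!}\,t^\mu\le2t^\mu\qquad(0\le t\le\tfrac12).$$
Since $\psi(2t)\ge0$, the claim follows.

(ii) Let $P$ be the Taylor polynomial of $f$ of degree $m-1$, and set $Q(x):=P(x)+|x|^m$. This function is semi-algebraic and $O(|x|^2)$. On $B_1(0)$, it satisfies
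$$Q\ge f+\tfrac12|x|^m,\qquad|\nabla Q-\nabla f|\le(m+1)|x|^{m-1}. \tag{8}$$
For $\varepsilon>0$, consider
$$W_\varepsilon:=\{x\ne0:\ Q(x)-\langle\nabla Q(x),x\rangle>\varepsilon|x|\,|\nabla Q(x)|\}.$$
Suppose that $0$ is in the closure of $W_\varepsilon$. Choose an analytic curve $x(t)=t^iw(t)$ in $W_\varepsilon$ with $i\ge1$ and $w(0)\ne0$. For small $t>0$, the value $Q(x(t))$ is positive and is given by a power series of some order $j\ge2i$. As $tx'(t)=ix(t)+O(t|x(t)|)$, along the curve we have
$$(j+O(t))\,Q=\langle\nabla Q,tx'\rangle=i\langle\nabla Q,x\rangle+O(t)\,|x|\,|\nabla Q|.$$
Hence $Q-\langle\nabla Q,x\rangle\le O(t)|x||\nabla Q|$ for small $t$, which contradicts $x(t)\in W_\varepsilon$.

Consequently, the semi-algebraic function $r\mapsto\inf\{\varepsilon>0:W_\varepsilon\cap B_r(0)=\emptyset\}$ tends to $0$. It is thus smaller than some $r^\nu$ for small $r$. This means that $\langle\nabla Q,x\rangle\ge Q-|x|^{1+\nu}|\nabla Q|$ near $0$, and (8) gives the claim. ∎

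**Theorem 9 (attraction for the Heavy-ball method).** *Let Assumption 3 hold. If $|x^0-z|\le u$ and $u+u^{\mu\theta}/c\le u_0$, then the Heavy-ball method converges to a point of $Z$ and satisfies (4). This holds*

*(i) with $\mu=\min(m,4)$ and constants $C,u_0$ depending only on $\alpha,\beta,\theta$;*

*(ii) with $\mu=m$ and constants $C,u_0$ that may also depend on $m$, $f$ and $z$.*

*Proof.* We have $d^{k+1}-\beta d^k=-\alpha\nabla f(x^k)$, and so $\alpha|\nabla f(x^k)|\le s_k$. Also, $f(x^k)\ge E_k-\kappa s_k^2$. Each part of Lemma 8 therefore gives (A3), where $\rho$ is decreased in case (ii). Apply Lemma 7 and Theorem 5. The limit lies in $Z$ because $E_k\to0$. ∎

### 4.2 Inertial Averaged/Alternating Projections

Squared distances to prox-regular sets need not be twice differentiable. Nevertheless, they obey the same estimate as smooth problems of order four.

**Theorem 10 (attraction for inertial projections).** *There are $C,u_0>0$, depending only on $\alpha,\beta,\theta$, with the following property. If Assumption 4 holds, $|x^0-z|\le u$ and $u+u^{4\theta}/c\le u_0$, then the iterates of (3) converge to a point of $S_0\cap\dots\cap S_M$ and satisfy (4) with $\mu=4$.*

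*Proof.* Only (A3) remains to be checked. By (7),
$$\langle d^{k+1}-\beta d^k,x^k-z\rangle=-\alpha\langle\nabla f(x^k),x^k-z\rangle+\langle v^{k+1},z-x^{k+1}\rangle+\langle v^{k+1},d^{k+1}\rangle.$$
By (6), the first term is at most $-\alpha f(x^k)+2\alpha r_k^4$. We have $|v^{k+1}|\le s_k+\alpha\sqrt{2f(x^k)}$ and $\frac12r_{k+1}^2\le r_k^2+s_k$. By (2), the other two terms sum to at most
$$\big(s_k+\alpha\sqrt{2f(x^k)}\big)(r_k^2+2s_k)\le\frac\alpha2f(x^k)+(1+\alpha)(r_k^2+2s_k)^2.$$
Together with $f(x^k)\ge E_k-\kappa s_k^2$, this is (A3) with $\mu=4$. The conclusion follows as in Theorem 9. ∎

*Remark 3.* For $\theta\ge\frac14$, the limit is within $O(u)$ of the starting point. This includes tangential intersections: a parabola and its tangent line have $\theta=\frac14$.

## 5 Lower Bounds

The exponent $1$ cannot be exceeded, since $x^0$ is itself an iterate. We now show that the other exponents cannot be exceeded either.

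### 5.1 Building Blocks

We perturb the function $t_+^q$ on regions that are narrow in the variable $y$ and long in the variable $t$. The derivative in $t$ alone will guarantee the KL inequality.

Fix an integer $m\ge2$ and a real $q\ge m$, and write points as $(t,y)\in\mathbb R\times\mathbb R^n$. Choose two $\mathcal C^\infty$ cutoffs with values in $[0,1]$:

- $\eta(t)$ equals $1$ for $t\le1$ and $0$ for $t\ge4$, and $|\eta'|\le\frac12$.
- $\zeta(y)$ is a fixed smooth function of $|y|^2$ that equals $1$ for $|y|\le\frac1{16}$ and $0$ for $|y|\ge\frac18$.

For $0<u\le1$ and $\xi\in\mathbb R^n$, let
$$\ell:=u^{m/q}\ge u,\qquad T_{u,\xi}(t,y):=\ell\,\eta(t/\ell)\,\zeta(y/u-\xi).$$
We use three types of functions, the last one with $n=1$:
$$F_0:=t_+^q,\qquad F_{u,\xi}:=(t-T_{u,\xi})_+^q,\qquad F_*:=\Big(t+\sum_{j\ge0}T_{2^{-j},1}\Big)_+^q.$$

**Lemma 11.** *There is $\Lambda=\Lambda(m,q)\ge1$ such that each of these functions $F$ and its derivatives up to order $m-1$ are $\Lambda$-Lipschitz on $B_3(0)$. Everywhere, $|\nabla F|\ge F^{1-1/q}$ and $|F_{u,\xi}-F_0|\le\Lambda u^m$. Moreover, $F_{u,\xi}=F_0$ where $|y-u\xi|\ge u/8$.*

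*Proof.* Since $\ell^q=u^m$, we have
$$(t\pm T_{u,\xi})_+^q-t_+^q=u^m\,\Phi_\pm(t/\ell,\,y/u-\xi),\qquad\Phi_\pm:=(t\pm\eta(t)\zeta(y))_+^q-t_+^q.$$
The functions $\Phi_\pm$ vanish outside $[-1,4]\times B_{1/8}(0)$. Because $q\ge m$, their derivatives of order $0\le i\le m-1$ are bounded and Lipschitz. By the chain rule, the bounds do not depend on $n$. As $\ell\ge u$, the $i$-th derivative of the rescaled function has size $O(u^{m-i})$ and Lipschitz constant $O(u^{m-i-1})=O(1)$.

The terms $T_{2^{-j},1}$ have disjoint supports. Hence $F_*-F_0$ is the sum of the corresponding rescaled functions, and this sum converges in $\mathcal C^{m-1}$. At any pair of points, at most two terms contribute, so the Lipschitz constants at most double.

Finally, $|\partial_tT_{u,\xi}|\le\frac12$ gives $\partial_tF\ge\frac q2F^{1-1/q}\ge F^{1-1/q}$. ∎

The next lemma turns equations into feasibility problems.

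**Lemma 12 (graphs).** *Let $G\colon\mathbb R^{N_1}\to\mathbb R^{N_2}$ vanish at $w^*$, and let $G$ and $DG$ be $1$-Lipschitz on a neighborhood of $B_1(w^*)$. Suppose that $|G|^2$ satisfies (1) on $B_{1/2}(w^*)$. Set $z=(w^*,0)$ and $H=\mathbb R^{N_1}\times\{0\}$. Let $S$ be a closed set that agrees with the graph of $G$ on a neighborhood of $B_1(z)$.*

*Then Assumption 4 holds with $c/14$ in place of $c$, both for the alternating problem $(S_0,S_1)=(H,S)$ and for the averaged problem $(S_0,S_1,S_2)=(\mathbb R^{N_1+N_2},S,H)$.*

*Proof.* The normals to $S$ at $(w,G(w))$ are the vectors $(DG(w)^\top\lambda,-\lambda)$. Inequality (2) follows from
$$\langle\lambda,\,DG(w)(w'-w)-G(w')+G(w)\rangle\le\tfrac12|\lambda|\,|w'-w|^2.$$
Let $x\in B_{1/4}(z)$ have second block $\tau$ and projection $(w,G(w))\in B_{1/2}(z)$. Then $x-\operatorname{proj}_S(x)=(DG^\top\lambda,-\lambda)$ with $\lambda=G-\tau$, where $G$ and $DG$ are evaluated at $w$. In particular, $\operatorname{dist}(x,S)^2\le2|\lambda|^2$.

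In the alternating problem, $\tau=0$ and $h(x)\le|G|^2$. Hence $\operatorname{dist}(0,\partial h(x))=|DG^\top G|\ge\frac c2h(x)^{1-\theta}$.

In the averaged problem, $2\nabla h(x)=(DG^\top\lambda,\tau-\lambda)$. Thus $|\tau-\lambda|\le2|\nabla h|\le1$. Since $G=2\lambda+(\tau-\lambda)$, we also have $|DG^\top G|\le6|\nabla h|$. Moreover, $4h\le2|\lambda|^2+2|\tau|^2=|G|^2+|\tau-\lambda|^2$. Therefore
$$ch^{1-\theta}\le2|DG^\top G|+|\tau-\lambda|\le14|\nabla h|.\qquad∎$$

A function $F$ from Lemma 11 now defines two kinds of instances.

- **Smooth instance** ($\theta\le1/m$). Take $q=1/\theta$ and $f=F/\Lambda$. Then $\ell=u^{m\theta}$.
- **Feasibility instance** ($\theta\le\frac14$). Take $m=2$, $q=1/(2\theta)$ and $G=F/(1000\Lambda)$. Use the graph $S$ of $G$ and the hyperplane $H$. Then $\ell=u^{4\theta}$.

In the second case, $|\nabla G^2|\ge G^{2-2\theta}/(1000\Lambda)$. By Lemmas 11 and 12, these instances satisfy Assumption 3 or 4, respectively, at every zero of $F$ in $B_{3/2}(0)$. The constant $c$ depends only on $m$ and $\theta$. We identify $(t,y)$ with $(t,y,0)\in H$.

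### 5.2 Sharpness at a Fixed Minimizer

**Theorem 13 (optimality of the exponents).** *Consider either of the following problems defined by $F_*$, with $z=0$:*

*(i) the smooth instance on $\mathbb R^2$, with $m\ge2$, $\theta\le1/m$ and $\gamma=m\theta$;*

*(ii) the averaged or alternating feasibility instance in $\mathbb R^3$, with $\theta\le\frac14$ and $\gamma=4\theta$.*

*For all admissible $\alpha,\beta$ and all sufficiently small $u$, the ball $B_u(0)$ contains a disc of radius $u/80$ in the $(t,y)$-plane such that every run of (3) started in this disc has a limit with $|\bar x|\ge\frac14u^\gamma$.*

*Proof.* Choose $u_j=2^{-j}\in\,]u/4,u/2]$ and set $\ell=u_j^\gamma\ge u^\gamma/4$. Start at a point $(t^0,y^0)$ within distance $u_j/20$ of $(0,u_j)$. For all $t$ and all $y$ near $y^0$,
$$F_*(t,y)=\big(t+\ell\,\eta(t/\ell)\big)_+^q.$$
By Theorem 9 or 10, the run stays within distance $O(u^\gamma)$ of $0$ and converges to a zero of $F_*$. We claim that its $y$-coordinate is constant. In case (i), this follows from $\partial_yF_*(t,y^0)=0$.

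In case (ii), projection onto $H$ preserves $y$. Let $x$ be an iterate with $y$-coordinate $y^0$, and let $x'$ be a nearest point to $x$ on the curve $S\cap\{y=y^0\}$. This curve contains $(-\ell,y^0,0)$, so $|x|,|x-x'|<\frac14$ for small $u$. The vector $x-x'$ is orthogonal to the curve and to the $y$-axis. Since $\partial_yG=0$ on the curve, it is normal to $S$. By (2), every $x''\in S\cap B_1(0)$ satisfies
$$|x-x''|^2\ge|x-x'|^2+(1-|x-x'|)\,|x''-x'|^2.$$
Hence $x'=\operatorname{proj}_S(x)$, and the claim follows by induction.

The limit thus satisfies $\bar t+\ell\eta(\bar t/\ell)\le0$. This forces $\bar t\le0$, so $\eta(\bar t/\ell)=1$ and $\bar t\le-\ell$. ∎

*Remark 4.* In these examples, $0$ is a global minimizer, and the long excursions occur for a fixed proportion of the starting points in the $(t,y)$-plane at every small scale. Case (i) with $m=2$ shows that the relation $r=O(u^{2\theta})$ behind [16, Theorem 11 and Corollary 15] is optimal.

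### 5.3 Lower Bound for All Oracle Algorithms

One might try to obtain a closer solution with a different algorithm, for example one that is anchored at the starting point. To compare arbitrary algorithms, we constrain only their output.

**Definition 14.** A point $\hat x$ is an *$(r,\varepsilon)$-solution* if $|\hat x-x^0|\le r$ and $\operatorname{dist}(\hat x,Z)\le\varepsilon$.

For fixed $c$ and small $u$, Theorems 9(i) and 10 provide an $(O(u^\gamma),\varepsilon)$-solution in $O(\varepsilon^{-2/\theta})$ iterations, in every dimension. Here $\gamma$ is the uniform exponent from the table.

A *query* may be placed anywhere in the space. For a smooth problem, it returns the germ of $f$ at that point, and hence the value and all existing derivatives. For a feasibility problem, it returns the projections onto all the sets.

**Theorem 15 (oracle lower bound).** *Consider smooth problems of order $m$ with $\gamma=m\theta<1$, or two-set feasibility problems with $\gamma=4\theta<1$. There is $c>0$, depending only on $m$ and $\theta$, such that the following holds for every $n\ge1$ and $u\in\,]0,1]$.*

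*There are a point $x^0$ and $2^n$ instances in dimension at most $n+2$, each satisfying Assumption 3 (respectively 4) at some $z\in B_u(x^0)$. On a uniformly random one of these instances, any randomized algorithm with at most $K$ queries finds a $(\frac12u^\gamma,\frac18u)$-solution with probability at most $(K+1)2^{-n}$.*

*Proof.* We hide a solution in one of many disjoint regions, in the manner of [14]. A maximal subset of the unit ball of $\mathbb R^n$ with pairwise distances greater than $\frac12$ has at least $2^n$ points, because the balls of radius $\frac12$ around its points cover the unit ball. Keep $2^n$ such points $\xi$. The cylinders
$$U_\xi:=\{x:\ |y-u\xi|\le u/4\}$$
are pairwise disjoint.

Instance $\xi$ is defined by $F_{u,\xi}$, and a reference instance is defined by $F_0$. In the feasibility case, we add $\{x:|x|\ge4\}$ to each graph and call the resulting sets $S^\xi$ and $S^{\rm ref}$. Lemma 12 permits this. Let $\ell=u^\gamma$ and $x^0=(\ell,0)$. The point $z=(\ell,u\xi)$ is a zero of $F_{u,\xi}$ in $B_u(x^0)\cap B_{3/2}(0)$, so the assumptions hold there.

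*Queries outside $U_\xi$ do not distinguish instance $\xi$ from the reference.* For smooth instances, this is immediate. For feasibility instances, let $x\notin U_\xi$ and $e:=\operatorname{dist}(x,S^{\rm ref})\le4$. The reference graph is invariant under translations in $y$. A nearest point of $S^{\rm ref}$ therefore has the same $y$-coordinate as $x$ or has norm at least $4$. In both cases, it belongs to $S^\xi$.

Now let $x'\in S^\xi\setminus S^{\rm ref}$. Its $y$-coordinate differs from that of $x$ by at least $u/8$. After replacing this coordinate by that of $x$, a change of at most $u^2/1000$ in the last coordinate gives a point of $S^{\rm ref}$. Hence
$$|x-x'|^2\ge\frac{u^2}{64}+\Big(e-\frac{u^2}{1000}\Big)_+^2\ge e^2+\frac{u^2}{64}-\frac{8u^2}{1000}>e^2.$$
Thus $\operatorname{proj}_{S^\xi}(x)=\operatorname{proj}_{S^{\rm ref}}(x)$.

*A successful output lies in $U_\xi$.* It is within $u/8$ of a solution of norm less than $4$ whose $t$-coordinate is at least $\ell/2-u/8>0$. At such a solution, $F_{u,\xi}=0<F_0$, and so $|y-u\xi|<u/8$.

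Finally, fix the random choices of the algorithm and run it on the reference instance. Its queries and its output meet at most $K+1$ cylinders. For every other $\xi$, the run on instance $\xi$ is identical and fails. Averaging over the random choices completes the proof. ∎

*Remark 5.* For $m\le4$ and for prox-regular sets, this matches Theorems 9(i) and 10. For $m>4$, counting queries cannot give more than $m\theta$. One query yields the Taylor polynomial at $x^0$ of degree $m-1$, and a global minimizer of it over $B_u(x^0)$ has $f\le u^m$. By (5), the Heavy-ball method travels $O(u^{m\theta})$ from there. Any further obstruction must therefore be computational.

### 5.4 Lower Bound for Polynomials

We use positive one-in-three satisfiability, which is NP-complete [8, Problem LO4]. Given triples of distinct indices from $\{1,\ldots,n\}$, the problem asks for $\sigma\in\{\pm1\}^n$ with $\sigma_i+\sigma_j+\sigma_k=-1$ for every triple. We call such a $\sigma$ *satisfying*. Encoding hard problems by quartic forms is classical [13], and order four is also where finding higher-order stationary points becomes hard [3]. Here the encoding must have a prescribed KL exponent and a controlled constant.

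Fix an integer $p\ge2$ and $\theta=1/(4p)$. Let $\Psi(t,y)$ have the components
$$y_i^2-t^{2p}\quad(1\le i\le n),\qquad t^p\,(y_i+y_j+y_k+t^p)\quad\text{for each triple}.$$
Denote their number by $J$. The zeros of $\Psi$ are the origin and the points $(t,t^p\sigma)$ with satisfying $\sigma$.

**Lemma 16.** *The polynomial $F:=|\Psi|^2$ satisfies $|\nabla F|\ge n^{-1/2}F^{1-\theta}$ on $B_1(0)$.*

*Proof.* Write $s=t^p$ and assume that $F>0$.

Suppose first that $F\ge s^4/16$. Then $|t|\le2F^\theta$ and $y_i^2\le s^2+\sqrt F\le5\sqrt F$. As $|y|\le1$, we get $|y|\le|y|^{1/p}\le\sqrt{5n}\,F^\theta$. Thus $|(t,y)|\le3\sqrt n\,F^\theta$. Weighted homogeneity gives
$$4F=\frac tp\,\partial_tF+\langle y,\nabla_yF\rangle\le3\sqrt n\,F^\theta\,|\nabla F|,$$
which proves the claim in this case.

Now suppose that $F<s^4/16$. Choose signs $\sigma_i$ with $s\sigma_iy_i\ge0$, and set $e=y-s\sigma$. Since $|y_i^2-s^2|=|e_i|(|y_i|+|s|)$, we have $s^2|e|^2\le F$ and $|e|<|s|/4$. A triple violated by $\sigma$ would have $|y_i+y_j+y_k+s|\ge2|s|-\frac34|s|$, forcing $F\ge s^4$. Hence $\sigma$ is satisfying, and the components belonging to triples are linear in $e$. For the other components,
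$$e_i\,\partial_{y_i}(y_i^2-s^2)^2=\frac{4|y_i|}{|y_i|+|s|}\,(y_i^2-s^2)^2\ge(y_i^2-s^2)^2.$$
Therefore $\langle e,\nabla_yF\rangle\ge F$. Since $|e|^4\le s^2|e|^2\le F\le1$, we conclude that $|\nabla F|\ge F^{3/4}\ge F^{1-\theta}$. ∎

Each component of $\Psi$ is one of two fixed polynomials in at most four variables. For a suitable integer $\Lambda=\Lambda(p)$, set
$$G:=\frac{\Psi}{\Lambda J},\qquad f:=|G|^2,$$
so that $G$, $DG$ and all derivatives of $f$ are $1$-Lipschitz on $B_3(0)$. By Lemma 16, $|\nabla f|\ge f^{1-\theta}/(\Lambda J)$ on $B_1(0)$. At each zero in $B_{1/2}(0)$, the function $f$ thus satisfies Assumption 3 for every $m$. By Lemma 12, the graph of $G$ and the subspace $H$ satisfy Assumption 4 there. In both cases, we may take $c=1/(14\Lambda J)$.

*Example 1 (more than four derivatives do not improve the uniform exponent).* Take $n=1$ and no triples, so that $f=(y^2-t^{2p})^2/\Lambda^2$. For small $\ell>0$, the point $x^0=(\ell,0)$ is at distance $u=\ell^p$ from the minimizer $z=(\ell,\ell^p)$. By symmetry, the Heavy-ball method stays on $\{y=0\}$. By Theorem 9(i), it converges to the only zero there, which is the origin. Hence
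$$|\bar x-z|\ge\ell=u^{4\theta}.$$
Nevertheless, Theorem 9(ii) with $m=4p$ gives the exponent $1$ at every fixed minimizer near the origin. The two columns of the table therefore differ even for a single polynomial.

**Theorem 17 (NP-hardness).** *Fix an integer $p\ge2$, $\theta=1/(4p)$, $\gamma>4\theta$ and $A>0$. Consider the following task. The input is a rational polynomial $f$ of degree $4p$ in $N\ge2$ variables, a rational point $x^0$, and rationals $c,u,\varepsilon\in\,]0,1]$ with $u\le(c/N)^A$. It is promised that Assumption 3 holds, for every $m$, at some $z\in B_u(x^0)$. The output must be a $(u^\gamma,\varepsilon)$-solution.*

*If this task can be solved in time polynomial in the input length, $1/c$, $1/u$ and $1/\varepsilon$, then $\mathrm P=\mathrm{NP}$. The same is true, under Assumption 4, for the feasibility problem formed by a coordinate subspace and the graph of a rational polynomial map of degree $2p$.*

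*Proof.* Given the triples, construct $f$ (or $G$) and $c=1/(14\Lambda J)$ as above. The dimension is at most $3J$. For an integer $K$, set
$$\ell=(2J)^{-K},\qquad x^0=(\ell,0),\qquad u=n\ell^p,\qquad\varepsilon=\tfrac12(\ell/4)^p.$$
Since $p\gamma>1$ and $n\le J$, we can choose $K=K(p,\gamma,A)$ such that
$$\ell+u\le\tfrac12,\qquad u\le(c/N)^A,\qquad u^\gamma\le\ell/2.$$
The input length, $1/c$, $1/u$ and $1/\varepsilon$ are then polynomial in $J$.

If a satisfying $\sigma$ exists, the promise holds at $z=(\ell,\ell^p\sigma)$. Any $(u^\gamma,\varepsilon)$-solution lies within $\varepsilon$ of a zero whose first coordinate is $t\ge\ell/2-\varepsilon\ge\ell/4$. This zero equals $(t,t^p\sigma')$ for some satisfying $\sigma'$. As $\varepsilon<t^p$, the signs of the $y$-coordinates of the output are exactly $\sigma'$.

We can therefore decide satisfiability by running the algorithm up to its polynomial time bound and testing the sign vector of its output. ∎

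*Remark 6.* The threshold is exact. For $\gamma<4\theta$ and sufficiently large $A$, the Heavy-ball method solves the first task of Theorem 17 in polynomially many iterations. This follows from Theorem 9(i), because $c\ge u^{1/A}$ and $u\le2^{-A}$. Rounding errors grow by at most a constant factor per iteration, so polynomially many bits suffice.

## 6 Conclusions

We determined how far the local attraction result for the Heavy-ball method and inertial projections can be quantified in terms of the KL exponent. With a Lipschitz gradient alone, the radius $u^{2\theta}$ from the standard argument is optimal. Near a common point of prox-regular sets, the optimal radius is $u^{\min(1,4\theta)}$. At a fixed minimizer of a $\mathcal C^{m-1,1}$ function, it is $u^{\min(1,m\theta)}$. Improving a uniform exponent below $1$ takes exponentially many queries for prox-regular sets and for $m\le4$, and is NP-hard for polynomials with $\theta=1/(4p)$, $p\ge2$. Whether the uniform exponent $4\theta<1$ is also sharp for $m>4$ when $1/(4\theta)$ is not an integer is left open.
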